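# Sharp order-independent rates for $\mathcal H$-inverses of polyharmonic and Matérn interpolation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of inverse RBF interpolation matrices in $d\ge2$ dimensions by $\mathcal H$-matrices of block rank $r$. For polyharmonic splines and Matérn functions of order $k$, on points in the unit cube with separation distance $h_{\min}$, we prove that an error bound $(k/h_{\min})^{Ck}\exp(-\sigma r^\beta)$ with $C,\sigma$ independent of $k$ holds if and only if $\beta\le 1/(2d-2)$. In this sense the exponent $1/(d+1)$, known for fixed $k$, can be made uniform in $k$ precisely when $d\le3$. The lower bound uses large $k$, uniform grids and the standard dyadic block partition. The upper bound extends to all Gaussian scale mixtures, including multiquadrics and Gaussians. Rank $O(L^{2d-2})$ gives relative accuracy $e^{-L}$ whenever $L\ge1+m+\ln(N\kappa)$, where $N$ is the number of points, $m-1$ is the degree of the appended polynomials and $\kappa$ measures the conditioning.

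## 1. Introduction

Interpolation with radial basis functions (RBFs) leads to dense linear systems [Wen05]. Hierarchical matrices [Hac15] provide direct solvers and preconditioners for such systems, provided that the far-field blocks of the inverse have small numerical rank. Angleitner, Faustmann and Melenk [AFM21] established this property for fundamental solutions of a class of differential operators of order $2k$. Their two explicit examples are the polyharmonic splines and the Matérn functions. For block rank $r$ they obtain the error bound
$$N^{O(k)}\exp(-\sigma_{\exp}r^{1/(d+1)}),\tag{1.1}$$
with constants that depend on $k$ in an unspecified way.

The proof of (1.1) iterates a Caccioppoli inequality, a method that goes back to [BH03]. For elliptic boundary value problems, the exponent was raised to $1/d$ by Ma [Ma26]. For local solutions of scalar second-order equations, Jin [Jin26] and Hauck, Ma and Peterseim [HMP26] reached $1/(d-1)$, using a determinant argument of Li and Wang [LW00]. Inverse kernel matrices have also been compressed in multiscale formats [SSO21, HMSS22]. To our knowledge, no earlier result determines how the $\mathcal H$-rank of the inverse depends on the smoothness of the kernel. This matters because the order is a free parameter in RBF interpolation, and fast methods for arbitrary order are being developed [GO26].

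In this paper we determine how far (1.1) can be improved uniformly in $k$. The optimal exponent is $1/(2d-2)$. The obstruction appears on uniform grids, where the entries of the inverse decay on a length scale of $k$ mesh widths. For $L\ge k$, two parallel patches of side length and distance about $kL$ still interact with relative strength $e^{-O(L)}$ in all of their $(kL)^{d-1}$ modes (Theorem 2.5). For $k\eqsim L$ this forces a rank of order $L^{2d-2}$.

Theorem 2.6 shows that, once $L\ge1+m+\ln(N\kappa)$, no point set and no Gaussian scale mixture is worse. Its proof uses no differential equation. It therefore also covers multiquadrics, Gaussians and Matérn functions of fractional order, which lie outside the scope of [AFM21].

The lower bound builds on cardinal interpolation [MN90] and on the use of contour integrals for cardinal coefficients [FFHP08]. The upper bound starts from the exponential weights of Combes and Thomas [CT73]. It combines a localized trace inequality, in the spirit of Berger and Shaw [BS73], with a truncated log-determinant.

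Section 2 introduces the setting and states the results. Sections 3.1–3.3 prove the lower bound, and Sections 3.4–3.8 prove the upper bound and the corollaries. Section 4 discusses examples and limitations.

As for notation, $d\ge2$ throughout. The constants $C,c>0$, and those hidden in $\lesssim$, $\gtrsim$, $\eqsim$ and $O(\cdot)$, depend only on $d$ and on the parameters $\sigma_{\rm adm},\sigma_{\rm small}$ of Definition 2.3. They never depend on the basis function. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\sigma_1\ge\sigma_2\ge\dots$ for singular values. Vectors and matrices are indexed by points, and $\hat{\mathbf c}(\xi):=\sum_x\mathbf c_xe^{-i\xi\cdot x}$.

## 2. Main results

### 2.1. The basis functions

**Definition 2.1.** Let $m\in\mathbb N_0$, and let $q$ be a univariate polynomial of degree less than $m$ (so $q=0$ if $m=0$). Let $\mu\ne0$ be a positive Borel measure on $(0,\infty)$ with
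$$|\mu|_m:=\int\min\{1,s^{-m}\}\,d\mu(s)<\infty.$$
We call
$$\varphi(x):=q(|x|^2)+\int_0^\infty\Big(e^{-|x|^2/(4s)}-\mathbb 1_{s>1}\sum_{j<m}\frac{(-|x|^2/(4s))^j}{j!}\Big)d\mu(s)\tag{2.1}$$
a *Gaussian mixture of type $m$*.

By Schoenberg's theorem [Sch38], type $0$ comprises all nonzero continuous radial functions that vanish at infinity and are positive definite in every dimension. The case $m\ge1$ goes back to Micchelli [Mic86] and contains the multiquadrics. We will use the representation
$$e^{-|x|^2/(4s)}=\int_{\mathbb R^d}\gamma_s(\xi)e^{i\xi\cdot x}d\xi,\qquad\gamma_s(\xi):=(s/\pi)^{d/2}e^{-s|\xi|^2}.$$

**Definition 2.2.** Let $k>d/2$ be an integer and $b\ge0$. We denote by $\varphi_{k,b}$ the fundamental solution of $(b^2-\Delta)^k$ used in [AFM21]. For $b>0$ it is the *Matérn function*, and we set $m:=0$. For $b=0$ it is the *polyharmonic spline* $c_{k,d}|x|^{2k-d}$ ($d$ odd) or $c_{k,d}|x|^{2k-d}\ln|x|$ ($d$ even), and we set $m:=k$.

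The constants $c_{k,d}$ are listed in [AFM21, Section 2.2] and satisfy $|c_{k,d}|\lesssim1$. Both families have the form (2.1) with
$$d\mu=\frac{(4\pi)^{-d/2}}{\Gamma(k)}s^{k-d/2-1}e^{-b^2s}ds,\qquad\int\gamma_s(\xi)\,d\mu(s)=\frac{(2\pi)^{-d}}{(b^2+|\xi|^2)^k}.\tag{2.2}$$
For $b=0$, one checks this by differentiating $k$ times with respect to $|x|^2$. We have $|\mu|_0\lesssim b^{d-2k}$ for $b>0$ and $|\mu|_k\lesssim1$ for $b=0$.

### 2.2. The interpolation matrix

Let $X\subseteq[0,1]^d$ be a set of $N\ge2$ points on which no nonzero polynomial of degree less than $m$ vanishes. Let $h_{\min}$ be half the minimal distance between its points. Set $\mathbf A:=(\varphi(x-y))_{x,y\in X}$. Let the rows of $\mathbf B$ be the values on $X$ of a basis of these polynomials, and put $\mathbf C:=\ker\mathbf B$. We exclude the trivial case $\mathbf C=\{0\}$.

The polynomial terms in (2.1) do not contribute to the quadratic form on $\mathbf C$. Hence
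$$\langle\mathbf{Ac},\mathbf c\rangle=\iint\gamma_s(\xi)|\hat{\mathbf c}(\xi)|^2\,d\xi\,d\mu(s)>0\qquad(0\ne\mathbf c\in\mathbf C).\tag{2.3}$$
The interpolation matrix $\left(\begin{smallmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&0\end{smallmatrix}\right)$ is therefore invertible. As in [AFM21], we study the upper left $N\times N$ block $\mathbf S$ of its inverse. This block depends only on the form (2.3), and
$$\mathbf{SAc}=\mathbf c\quad(\mathbf c\in\mathbf C),\qquad\|\mathbf S\|^{-1}=\min_{\mathbf c\in\mathbf C,\ \|\mathbf c\|=1}\langle\mathbf{Ac},\mathbf c\rangle.\tag{2.4}$$
Moreover, $\mathbf f-\mathbf{ASf}$ is always the restriction to $X$ of a polynomial of degree less than $m$. We set
$$\kappa:=1+|\mu|_m\|\mathbf S\|.$$
For $m=0$ we have $\mathbf S=\mathbf A^{-1}$ and $\kappa\le1+\operatorname{cond}_2(\mathbf A)$.

### 2.3. Hierarchical matrices

**Definition 2.3.** Fix $\sigma_{\rm adm}>0$ and $\sigma_{\rm small}\ge1$. A block $I\times J\subseteq X\times X$ is *small* if $\min\{\#I,\#J\}\le\sigma_{\rm small}$. It is *admissible* if $I\cap J=\emptyset$ and $\operatorname{diam}I\le\sigma_{\rm adm}\operatorname{dist}(I,J)$. A *block partition* $\mathbb P=\mathbb P_{\rm small}\cup\mathbb P_{\rm adm}$ partitions $X\times X$ into small and admissible blocks. For $r\in\mathbb N$, let $\mathcal H(\mathbb P,r)$ consist of the matrices of rank at most $r$ on each block in $\mathbb P_{\rm adm}$, and define
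$$e_r:=\inf_{\mathbf M\in\mathcal H(\mathbb P,r)}\|\mathbf S-\mathbf M\|.$$

This includes the partitions of [AFM21]. For the lower bound we use the usual geometric clustering.

**Definition 2.4.** For a power of two $n$, the *uniform grid* $X_n$ consists of the midpoints of the $n^d$ congruent subcubes of $[0,1]^d$. Its *standard partition* is built recursively from the pair $([0,1]^d,[0,1]^d)$. A pair $(Q,Q')$ of dyadic cubes of equal size gives an admissible block if
$$\operatorname{diam}Q\le\sigma_{\rm adm}\operatorname{dist}(Q,Q').\tag{2.5}$$
Otherwise it gives a small block if $Q$ contains at most $\sigma_{\rm small}$ grid points. In the remaining case it is replaced by all pairs of children.

We need only one property of this partition. If two dyadic cubes of equal size satisfy (2.5) and contain more than $\sigma_{\rm small}$ grid points each, then their grid points form a subblock of a single block in $\mathbb P_{\rm adm}$.

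### 2.4. The main results

**Theorem 2.5 (lower bound).** *There are constants $k_0,C,c>0$ with the following property. Let $k\ge k_0$, let $n\ge k^3$ be a power of two, and let $b\in\{0\}\cup[1,n]$. Consider $\varphi_{k,b}$ on $X_n$ with the standard partition, and put $\Lambda:=n^{-d}(b^2+d\pi^2n^2)^k$. Then $\|\mathbf S\|\le\Lambda$ and*
$$e_r\ge\Lambda\exp\Big(-C\Big(r^{1/(2d-2)}+\frac{r^{1/(d-1)}}k\Big)\Big)\qquad\text{for }1\le r\le c\,n^{d-1}.$$

**Theorem 2.6 (upper bound).** *Let $\varphi$ be a Gaussian mixture of type $m$, let $X$ be as in Section 2.2, and let $\mathbb P$ be any block partition. Let $L\ge1+m+\ln(N\kappa)$. Then*
$$e_r\le e^{-L}\|\mathbf S\|\qquad\text{for all }r\ge CL^{2d-2}.$$
*If $\varphi=\varphi_{k,b}$, the same bound also holds for all $r\ge C(L^d+(kL)^{d-1})$.*

Together, the two theorems identify the optimal order-independent exponent.

**Corollary 2.7.** *Let $b\in\{0,1\}$ and $\beta>0$. The following are equivalent.*

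1. *There are $C',\sigma_{\exp}>0$ such that, for all $k$, $X$, $\mathbb P$ and $r$, the basis function $\varphi_{k,b}$ satisfies*
$$e_r\le(k/h_{\min})^{C'k}\exp(-\sigma_{\exp}r^\beta).$$
2. $\beta\le1/(2d-2)$.

They also give the optimal rank up to constant factors in the following regimes.

**Corollary 2.8.** *In the setting of Theorem 2.5, with $k_0$ sufficiently large, let $r(L)$ be the least $r$ with $e_r\le e^{-L}\|\mathbf S\|$.*

1. *Let $b=n<2k^3$ and $L:=k+\ln(N\kappa)$. Then $L\eqsim k$ and $r(L)\eqsim L^{2d-2}$. For $\mathbf A$ itself, block rank $O(L^d)$ gives relative accuracy $e^{-L}$.*
2. *If $d\ge3$ and $Ck\ln n\le L\le\min\{k^{d-1},n/k\}$, then $r(L)\eqsim(kL)^{d-1}$.*

By item 1, inversion can multiply the block rank by a factor of order at least $L^{d-2}$.

## 3. Proof of main results

### 3.1. The symbol on the infinite grid

In Sections 3.1–3.3 we work in the setting of Theorem 2.5 and rescale to unit mesh width. By (2.2) and (2.3), replacing $X_n$ by $X=\{0,\dots,n-1\}^d$ and $b$ by $\vartheta:=b/n$ divides $\mathbf S$ by $n^{2k-d}$. The number $\Lambda$ is then replaced by $\varrho_*^k$, where $\varrho_*:=\vartheta^2+d\pi^2$. Define the *symbol*
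$$a(\xi):=\sum_{j\in\mathbb Z^d}(\vartheta^2+|\xi+2\pi j|^2)^{-k}\ge\varrho_*^{-k}.$$
For $\mathbf c\in\mathbf C$, (2.3) reads $\langle\mathbf{Ac},\mathbf c\rangle=(2\pi)^{-d}\int_{[-\pi,\pi]^d}a|\hat{\mathbf c}|^2$. Thus (2.4) gives $\|\mathbf S\|\le\varrho_*^k$.

For $\xi'\in[-\pi,\pi]^{d-1}$ and $D\in\mathbb Z$, put
$$\varrho=\varrho(\xi'):=\vartheta^2+\pi^2+|\xi'|^2,\qquad F_D(\xi'):=\frac1{2\pi}\int_0^{2\pi}\frac{e^{iD\xi_1}}{a(\xi_1,\xi')}\,d\xi_1.$$
These coefficients are real and even in $D$.

**Lemma 3.1.** *For $k\ge k_0$, uniformly in $\vartheta\in[0,1]$ and $\xi'$,*
$$|F_D|\lesssim\varrho^ke^{-cD/k}\quad(D\ge0),\qquad(-1)^DF_D\gtrsim\frac{\varrho^k}ke^{-CD/k}\quad(D\ge Ck).$$

*Proof.* Let $\alpha:=2\pi/\varrho\eqsim1$. We continue $a$ analytically in its first variable and study
$$\Psi(z):=\varrho^ka(\pi+z/k,\xi'),\qquad|\operatorname{Im}z|\le\varrho.$$
This function is even, $2\pi k$-periodic and real on the real axis. All $o(1)$ terms below refer to $k\to\infty$ and are uniform in the other parameters.

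Write $z=-u+iy$ with $0\le u\le\pi k$. Set $x:=\pi-u/k$ and $\varrho_j:=\vartheta^2+|(x,\xi')+2\pi j|^2$. Then $\varrho_j\ge\max\{\varrho_0,\pi^2|j|^2\}$. Whenever $\varrho_j\ge1$, the $j$-th term of $a$ equals
$$\varrho_j^{-k}\exp\big(-2iy(x+2\pi j_1)/\varrho_j+O(1/k)\big).\tag{3.1}$$
We claim that, for some constant $u_0$, the function $1/\Psi$ is holomorphic for $u\ge u_0$ and satisfies there
$$|1/\Psi(z)|\le2e^{-\alpha u/2}.\tag{3.2}$$

Suppose first that $\varrho_0<1$. Then $a=v^{-k}+a_1$ with holomorphic $v$ and $a_1$, where $|v|\le2$ and $|a_1|\lesssim\pi^{-2k}$. Hence $1/a=v^k/(1+v^ka_1)$ is holomorphic and bounded by $2^{k+1}$. This gives (3.2), because $\varrho^ke^{-\alpha u/2}\ge(\pi^2/e)^k\ge2^k$.

Now let $\varrho_0\ge1$. For the boundedly many $j$ with $\varrho_j-\varrho_0\le k^{-2/3}$, we have
$$(\varrho_0/\varrho_j)^k=e^{-k(\varrho_j-\varrho_0)/\varrho_0}+o(1).$$
Over the remaining $j$, both the powers and the exponentials sum to $o(1)$. Hence (3.1) gives
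$$\varrho_0^ka=\sum_j\exp\Big(-\frac{k(\varrho_j-\varrho_0)+2iy(x+2\pi j_1)}{\varrho_0}\Big)+o(1).$$
This sum factorizes, and only $j_1\in\{0,-1\}$ contribute more than $o(1)$. Therefore
$$\varrho_0^ka=\Theta\,\big(e^{-2iyx/\varrho_0}+e^{-4\pi u/\varrho_0}e^{2iy(2\pi-x)/\varrho_0}\big)+o(1),\tag{3.3}$$
where
$$\Theta:=\sum_{j'\in\mathbb Z^{d-1}}e^{-k(|\xi'+2\pi j'|^2-|\xi'|^2)/\varrho_0},\qquad1\le\Theta\lesssim1.$$
For $u\ge u_0$ with $u_0$ large, the modulus of (3.3) is at least $1/2$. Since $\varrho_0\le\varrho-\pi u/k$, we have $\varrho_0^k\le\varrho^ke^{-\alpha u/2}$, and (3.2) follows.

For bounded $u$ we have $\varrho_0=\varrho-2\pi u/k+O(k^{-2})$. Thus $\Theta$ differs by $o(1)$ from its value $\Theta_0$ at $u=0$, and (3.3) becomes
$$\Psi(z)=2\Theta_0\cosh(\alpha z)+o(1).$$
By Rouché's theorem and (3.2), $1/\Psi$ has exactly one pole per period in the strip $0\le\operatorname{Im}z\le\pi/\alpha$, and it is simple. The symmetry $\Psi(-\bar z)=\overline{\Psi(z)}$ places it at a point $iy_0$ and makes $i/\Psi'(iy_0)$ real. Moreover,
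$$y_0=\frac\pi{2\alpha}+o(1),\qquad\frac i{\Psi'(iy_0)}=\frac1{2\Theta_0\alpha}+o(1).$$
On the line $\operatorname{Im}z=\pi/\alpha$, the integral of $|1/\Psi|$ over a period is $O(1)$. Shifting the contour to this line gives
$$(-1)^DF_D=\frac{\varrho^k}{2\pi k}\int_{-\pi k}^{\pi k}\frac{e^{iDz/k}}{\Psi(z)}dz=\frac{\varrho^k}k\Big(\frac i{\Psi'(iy_0)}e^{-Dy_0/k}+O\big(e^{-\pi D/(\alpha k)}\big)\Big).$$
Both assertions follow. ∎

### 3.2. Reduction from the finite to the infinite grid

Let $\mathbf S_\infty$ be the convolution operator on $\ell^2(\mathbb Z^d)$ with symbol $1/a$. Applying Lemma 3.1 in each coordinate direction gives
$$|(\mathbf S_\infty)_{xy}|\lesssim\varrho_*^ke^{-c|x-y|/k}.\tag{3.4}$$

**Lemma 3.2.** *If $\mathbf f$ is a unit vector supported in $[n/4,3n/4]^d$, then*
$$\|\mathbf{Sf}-(\mathbf S_\infty\mathbf f)|_X\|\le\varrho_*^ke^{-cn/k}.$$

*Proof.* Put $\mathbf c:=\mathbf S_\infty\mathbf f$ and $\varphi:=\varphi_{k,\vartheta}$. Since $\hat{\mathbf c}=\hat{\mathbf f}/a$, the function $\hat{\mathbf c}(\xi)(\vartheta^2+|\xi|^2)^{-k}$ is smooth and integrable, also for $\vartheta=0$. As $\varphi$ is a tempered fundamental solution, this function is the Fourier transform of $\sum_y\mathbf c_y\varphi(\cdot-y)$. Periodization gives
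$$\sum_{y\in\mathbb Z^d}\mathbf c_y\varphi(x-y)=\mathbf f_x\qquad(x\in\mathbb Z^d).\tag{3.5}$$
If $\vartheta=0$, then $\hat{\mathbf c}$ vanishes to order $2k$ at the origin, so $\mathbf c$ annihilates all polynomials of degree less than $k$.

Let $(\ell_z)$ be the tensor-product Lagrange polynomials for the nodes $z\in\{0,\dots,k-1\}^d$, and let $\mathbf e_z$ denote the unit vectors. Then $|\ell_z(y)|\le(k+|y|)^{dk}$. The vector
$$\mathbf c':=\mathbf c|_X+\sum_{y\notin X}\mathbf c_y\sum_z\ell_z(y)\mathbf e_z$$
has the same moments of degree less than $k$ as $\mathbf c$, so it belongs to $\mathbf C$.

For $y\notin X$, (3.4) gives $|\mathbf c_y|\lesssim\varrho_*^kn^{d/2}e^{-c(n+|y|)/k}$. Also $|\varphi(x)|\lesssim(n+|x|)^{2k}$, because $\vartheta=0$ or $\vartheta\ge1/n$. With (3.5) we obtain
$$\|\mathbf c'-\mathbf c|_X\|+\|\mathbf f-\mathbf{Ac}'\|\le\sum_{y\notin X}(n+|y|)^{Ck}e^{-c(n+|y|)/k}\le e^{-cn/(2k)}.$$
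The last step holds for large $k$, since $k^2\ln(t)/t\le3\ln(k)/k$ for $t\ge k^3$. Finally, $\mathbf{Sf}-\mathbf c'=\mathbf S(\mathbf f-\mathbf{Ac}')$ by (2.4), and $\|\mathbf S\|\le\varrho_*^k$. ∎

### 3.3. The test vectors

*Proof of Theorem 2.5.* Set
$$p:=\lfloor r^{1/(d-1)}\rfloor+1,\qquad l:=\lceil k/\sqrt p\,\rceil,$$
and let $R$ be the smallest power of two with $R\ge pl$. Then $k\le R\le2(k\sqrt p+p)$. Consider the clusters
$$Q:=(n/2,\dots,n/2)+\{0,\dots,R-1\}^d,\qquad Q':=Q+(\lambda R,0,\dots,0).$$
Here $\lambda$ is a fixed even integer, so large that the corresponding dyadic cubes satisfy (2.5) and the lower bound of Lemma 3.1 applies to all $D\ge(\lambda-1)R$.

If the constant $c$ in the theorem is small, both clusters lie in $[n/4,3n/4]^d$. If $k_0$ is large, they contain more than $\sigma_{\rm small}$ points. So every $\mathbf M\in\mathcal H(\mathbb P,r)$ has rank at most $r$ on $Q\times Q'$.

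We use coordinates $(x_1,x')$ relative to the corner of $Q$. For a real vector $\mathbf g$ indexed by $\{0,\dots,p-1\}^{d-1}$, define
$$\mathbf v_{x'}:=l^{-(d-1)/2}(-1)^{x_2+\dots+x_d}\,\mathbf g_{\lfloor x'/l\rfloor},\qquad\mathbf f_x:=k^{-1/2}(-1)^{x_1}\mathbf v_{x'}$$
for $x'\in\{0,\dots,pl-1\}^{d-1}$ and $0\le x_1<k$, and extend by zero. Let $\mathbf f'$ be the translate of $\mathbf f$ to $Q'$. The maps $\mathbf g\mapsto\mathbf f$ and $\mathbf g\mapsto\mathbf f'$ are linear isometries. By Lemma 3.1,
$$\begin{aligned}\langle\mathbf S_\infty\mathbf f',\mathbf f\rangle&=\frac{(2\pi)^{1-d}}k\sum_{x_1,y_1=0}^{k-1}\int(-1)^{y_1-x_1}F_{\lambda R+y_1-x_1}|\hat{\mathbf v}|^2d\xi'\\&\gtrsim e^{-CR/k}\int\varrho(\xi')^k|\hat{\mathbf v}(\xi')|^2d\xi'.\end{aligned}$$

Restrict the last integral to the points $\xi'\equiv(\pi,\dots,\pi)+\theta\pmod{2\pi}$ with $|\theta|_\infty\le\pi/l$. There $\varrho\ge\varrho_*e^{-2(d-1)/l}$, and
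$$|\hat{\mathbf v}(\xi')|^2=|\hat{\mathbf g}(l\theta)|^2\prod_j\frac{\sin^2(l\theta_j/2)}{l\sin^2(\theta_j/2)}\gtrsim l^{d-1}|\hat{\mathbf g}(l\theta)|^2.$$
Since $k/l\le\sqrt p$, Parseval's identity yields
$$\langle\mathbf S_\infty\mathbf f',\mathbf f\rangle\ge\varrho_*^ke^{-C(\sqrt p+p/k)}\|\mathbf g\|^2.$$
If $p/n$ is sufficiently small, then $\sqrt p+p/k$ is a small multiple of $n/k$. By Lemma 3.2, the same inequality then holds for $\mathbf S$, with a larger constant $C$.

As $p^{d-1}>r$, there is a unit vector $\mathbf g$ with $\mathbf M|_{Q\times Q'}\mathbf f'=0$. For this vector, $\|\mathbf S-\mathbf M\|\ge\langle\mathbf{Sf}',\mathbf f\rangle$. Using $p\le2r^{1/(d-1)}$ and undoing the scaling completes the proof. ∎

### 3.4. The oblique projections

We turn to the upper bound. Section 3.8 will reduce it to the following local problem, in which all Gaussians are narrow.

**Assumption 3.3.** Let $T\ge32$, and let $Y\subseteq[-1,1]^d$ satisfy $1\le\#Y\le e^T$. Let $\tilde\mu$ be a positive measure on $(0,1/(4T)]$ of mass at most $2$. It is the sum of a positive measure $\tilde\mu_0$ and a point mass at some $s_*\le e^{-T}$. The matrix
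$$\mathbf G:=\Big(\int e^{-|x-y|^2/(4s)}d\tilde\mu(s)\Big)_{x,y\in Y}$$
satisfies $\|\mathbf G^{-1}\|\le e^T$. We treat two cases in parallel.

- In the *general case*, we set $r_*:=T^{2d-2}$.
- In the *special case*, $d\ge3$ and $\tilde\mu_0$ has a density on $(0,1/(4T)]$ proportional to $s^{k-d/2-1}e^{-\tilde b^2s}$, with $\tilde b\ge0$. We then set $r_*:=T^d+(kT)^{d-1}$.

Let $\mathbf D:=\operatorname{diag}(x_1)_{x\in Y}$. Our aim is to show that $e^{T\mathbf D}\mathbf G^{-1}e^{-T\mathbf D}$ has few large singular values.

For a single Gaussian the reason is simple. Conjugation by $e^{t\mathbf D}$ translates the kernel and multiplies it by $e^{st^2}$. Thus $\mathbf G^{-1/2}e^{t\mathbf D}\mathbf Ge^{-t\mathbf D}\mathbf G^{-1/2}$ has norm at most $e^{st^2}$ and determinant one, which limits the number of its small singular values. The resulting bound is proportional to $\#Y$. The next sections remove this dependence.

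Let $\mathcal K$ be the complex space $L^2(d\xi\,d\tilde\mu(s))$. For $\zeta\in\mathbb C$, define $\Gamma_\zeta:\mathbb C^Y\to\mathcal K$ by $\Gamma_\zeta\mathbf c:=\sum_x\mathbf c_xg_x^\zeta$, where
$$g_x^\zeta(\xi,s):=\gamma_s(\xi)^{1/2}\exp\big(-i\xi\cdot x+\zeta x_1-i\zeta s\xi_1+s\zeta^2/2\big).$$
This family is entire in $\zeta$, and $g_x^\zeta$ arises from $g_x^0$ by replacing $\xi_1$ with $\xi_1+i\zeta$. For real $\theta$ we therefore have $\Gamma_{\zeta+i\theta}=U_\theta\Gamma_\zeta$, where $U_\theta$ is the unitary operator that replaces $\xi_1$ with $\xi_1-\theta$.

The entire function $\Gamma_{-\bar\zeta}^*\Gamma_\zeta$ equals $\mathbf G$ on the imaginary axis, hence everywhere. Consequently,
$$\Pi_\zeta:=\Gamma_\zeta\mathbf G^{-1}\Gamma_{-\bar\zeta}^*$$
is an entire family of projections. Let $P_\zeta$ be the orthogonal projection onto the range of $\Gamma_\zeta$. For real $t$ and $\theta$,
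$$\Pi_{t+i\theta}=U_\theta\Pi_tU_\theta^*,\qquad\Pi_t^*=\Pi_{-t},\qquad\Pi_tP_t=P_t,\qquad P_{-t}\Pi_t=P_{-t}.\tag{3.6}$$

We have $\Gamma_t^*\Gamma_t=e^{t\mathbf D}\mathbf G_te^{t\mathbf D}$, where $\mathbf G_t\ge\mathbf G$ is the matrix belonging to the measure $e^{st^2}d\tilde\mu$. So $\Gamma_te^{-t\mathbf D}$ has a left inverse of norm at most $\|\mathbf G^{-1}\|^{1/2}$. It follows that
$$\sigma_j(e^{T\mathbf D}\mathbf G^{-1}e^{-T\mathbf D})\le\|\mathbf G^{-1}\|\,\sigma_j(\Pi_T).\tag{3.7}$$

Finally, $\partial_tg_x^t=(x_1+\omega_t)g_x^t$ with $\omega_t(\xi,s):=st-is\xi_1$. Taking the Wirtinger derivative of $P_\zeta=\Gamma_\zeta(\Gamma_\zeta^*\Gamma_\zeta)^{-1}\Gamma_\zeta^*$ gives
$$V_t:=\partial_\zeta P_\zeta|_{\zeta=t}=(1-P_t)\,\omega_tP_t,\qquad\partial_tP_t=V_t+V_t^*.\tag{3.8}$$
Since $\omega_tg_x^t\in\mathcal K$, these are bounded operators of finite rank.

### 3.5. The density of the projections

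With $\mathbf u_\xi:=(e^{i\xi\cdot x})_{x\in Y}$, the diagonal of the integral kernel of $P_t$ is
$$\rho_t(\xi,s)=e^{st^2}\gamma_s(\xi)\,\langle\mathbf G_t^{-1}\mathbf u_\xi,\mathbf u_\xi\rangle.$$
Integrals without a stated measure refer to $d\xi\,d\tilde\mu(s)$. Thus $\int\rho_t=\#Y$. Set
$$\tau:=\frac1{48T},\qquad W:=\{(\xi,s):s\max\{|\xi|,T\}>\tau\}.$$

**Lemma 3.4.** *For $|t|\le T$ we have $\int_Ws\rho_t\lesssim r_*/T$.*

*Proof.* The measure $e^{st^2}d\tilde\mu$ has mass at most $e^T$, and $\langle\mathbf G_t^{-1}\mathbf u_\xi,\mathbf u_\xi\rangle\le e^{2T}$. Define
$$w(|\xi|):=\int e^{st^2}\gamma_s(\xi)\,d\tilde\mu(s),\qquad d\nu:=w(|\xi|)\langle\mathbf G_t^{-1}\mathbf u_\xi,\mathbf u_\xi\rangle\,d\xi.$$
So $\nu$ is the $\xi$-marginal of $\rho_t$. We first show
$$\nu(\{|\xi|\le K\})\lesssim K^d+T^d\qquad(K\ge0).\tag{3.9}$$
The left-hand side is the sum of the eigenvalues of the form $\int_{|\xi|\le K}w|\hat{\mathbf c}|^2d\xi$ relative to $\langle\mathbf G_t\mathbf c,\mathbf c\rangle$. They lie in $[0,1]$.

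Let $p:=\lceil e^2\sqrt dK+2T\rceil$. If $\mathbf c$ annihilates the polynomials of degree less than $p$, Taylor's theorem gives $|\hat{\mathbf c}(\xi)|\le e^{T/2-p}\|\mathbf c\|$ for $|\xi|\le K$. On this subspace, the Rayleigh quotient is at most $e^{3T-2p}\le e^{-T}$. By the min-max principle, the eigenvalues sum to at most $p^d+1$. This proves (3.9).

*General case.* Put $K_0:=6T/\tau=288T^2$. On the part of $W$ with $|\xi|>K_0$, we have $s|\xi|^2>6T$. Since $\int_{s|\xi|^2>6T}\gamma_s\,d\xi\le2^{d/2}e^{-3T}$, this part contributes $O(1)$. The region where $|\xi|\le K_0$ and $w<e^{-3T}$ contributes $O(K_0^de^{-T})=O(1)$.

The remaining frequencies, if any, form a ball $|\xi|\le K_1$ with $K_1\le K_0$ and $w(K_1)\ge e^{-3T}$. The conditional mean of $s$ under $\rho_t$ at a frequency of modulus $K$ is
$$\bar s(K)=-\frac{w'(K)}{2Kw(K)}\le\frac1{4T}.$$
It is nonincreasing, because its derivative with respect to $K^2$ is minus a variance. Its superlevel sets are therefore centered balls. By (3.9) and the layer cake formula,
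$$\int_{|\xi|\le K_1}\bar s\,d\nu\lesssim T^{d-1}+\int_0^{K_1}\bar s(K)K^{d-1}dK\le T^{d-1}+K_0^{d-2}\ln\frac{w(0)}{w(K_1)}.$$
The logarithm is at most $4T$, so the total is $O(T^{2d-3})$.

*Special case.* The point mass contributes at most $s_*\#Y\le1$. By (3.9), the region $|\xi|\le2T$ contributes $O(T^{d-1})$.

For $|\xi|>2T$, consider the part of $\rho_t$ carried by $\tilde\mu_0$. Its $\xi$-marginal is at most $\nu$. Given $\xi$, the variable $s$ has a Gamma distribution of shape $k$ and rate $\tilde b^2+|\xi|^2-t^2\ge\frac34|\xi|^2$, conditioned on $s\le1/(4T)$. The conditioning only lowers moments, so the $j$-th moment is $O((k/|\xi|^2)^j)$ for $j\le d+1$.

On this part of $W$ we have $1\le(s|\xi|/\tau)^d$. Summing over dyadic shells and using (3.9), we bound its contribution by a constant times
$$\sum_{K=2^j\ge T}K^d\,\frac k{K^2}\min\{1,(kT/K)^d\}\lesssim k(kT)^{d-2},$$
where we used $d\ge3$. ∎

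### 3.6. The trace inequality

**Lemma 3.5.** *There is a splitting $V_t=V_t'+V_t''$, continuous in $t\in[-T,T]$, with*
$$\|V_t''\|\le\frac1{16T},\qquad\int_{-T}^T\|V_t'\|_{\rm HS}^2\,dt\lesssim r_*.$$

*Proof.* Choose a smooth odd function $\eta$ with $0\le\eta'\le1$, $\eta=0$ on $[-\tau,\tau]$ and $\eta'=1$ outside $[-2\tau,2\tau]$. Set
$$\tilde\omega_t:=\eta(st)-i\eta(s\xi_1),\qquad V_t':=(1-P_t)\,\tilde\omega_tP_t.$$
Since $|\omega_t-\tilde\omega_t|\le3\tau$, the bound for $V_t''$ follows from (3.8).

We suppress $t$ and write $z,z'$ for points $(\xi,s)$. In terms of integral kernels,
$$V(z,z)=\int\big(\omega(z)-\omega(z')\big)|P(z,z')|^2dz'$$
and
$$2\|V'\|_{\rm HS}^2=\iint|\tilde\omega(z)-\tilde\omega(z')|^2|P(z,z')|^2dz\,dz'.$$
Because $0\le\eta'\le1$, we have
$$|\tilde\omega(z)-\tilde\omega(z')|^2\le\operatorname{Re}\Big[\overline{\big(\tilde\omega(z)-\tilde\omega(z')\big)}\,\big(\omega(z)-\omega(z')\big)\Big].$$
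Using the symmetry of $|P(z,z')|^2$, we conclude that
$$\|V'\|_{\rm HS}^2\le\operatorname{Re}\int\overline{\tilde\omega(z)}\,V(z,z)\,dz.$$

The diagonal of $P_{t+i\theta}$ is $\rho_t$ with $\xi_1$ replaced by $\xi_1-\theta$. Since $2\partial_\zeta=\partial_t-i\partial_\theta$, (3.8) gives $2V(z,z)=\partial_t\rho_t+i\partial_{\xi_1}\rho_t$. Hence
$$2\|V_t'\|_{\rm HS}^2\le\int\big(\eta(st)\,\partial_t\rho_t-\eta(s\xi_1)\,\partial_{\xi_1}\rho_t\big).$$
All these integrals converge absolutely, because the moments of $s|\xi|$ under $\gamma_s$ are bounded uniformly in $s\le1$.

Integrate over $t\in[-T,T]$, and integrate by parts in $t$ and in $\xi_1$. Dropping the nonpositive term $-s\eta'(st)\rho_t$, we obtain
$$2\int_{-T}^T\|V_t'\|_{\rm HS}^2dt\le\int\eta(sT)(\rho_T+\rho_{-T})+\int_{-T}^T\!\int s\,\eta'(s\xi_1)\rho_t\,dt\le4T\sup_{|t|\le T}\int_Ws\rho_t.$$
Lemma 3.4 finishes the proof. ∎

### 3.7. The singular values

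**Lemma 3.6.** *For all $j\ge1$ we have $\sigma_j(\Pi_T)\le3\exp(CTr_*/j)$.*

*Proof.* Write $H(t):=\|V_t'\|_{\rm HS}$. Fix $t\in[0,T]$, and let $u_j,v_j$ be singular vectors of $\Pi:=\Pi_t$. Thus $\Pi v_j=\sigma_ju_j$ and $\Pi^*u_j=\sigma_jv_j$.

*Step 1: The number $N_t$ of singular values above $2$.* For $j\le N_t$, we have $P_tu_j=u_j$. By (3.6), also $\|P_{-t}u_j\|=\|P_{-t}v_j\|/\sigma_j\le1/2$. Let $P'$ be the orthogonal projection onto the span of these $u_j$. Then (3.8) and Lemma 3.5 give
$$\tfrac12\sqrt{N_t}\le\|(P_t-P_{-t})P'\|_{\rm HS}\le2\int_{-T}^TH(t')\,dt'+\tfrac14\sqrt{N_t}.$$
By the Cauchy–Schwarz inequality, $N_t\lesssim Tr_*$.

*Step 2: A truncated log-determinant.* Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,4]$ and $\chi=1$ on $[5,\infty)$. Define
$$\Phi(\lambda):=\int_0^\lambda\frac{\chi(y)}y\,dy,\qquad E(\zeta):=\operatorname{tr}\Phi(\Pi_\zeta^*\Pi_\zeta).$$
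The nonzero eigenvalues of $\Pi_\zeta^*\Pi_\zeta$ are those of a Hermitian $\#Y\times\#Y$ matrix depending smoothly on $\zeta$. So $E$ is smooth. By (3.6) it depends only on $\operatorname{Re}\zeta$, whence $E''(t)=4\partial_\zeta\partial_{\bar\zeta}E(t)$.

To compute this derivative, we may replace $\Pi_\zeta$ by its second-order Taylor polynomial at $t$, since this changes $E$ only to third order. The polynomial acts on a finite-dimensional subspace. We complete $(u_j)$ and $(v_j)$ to orthonormal bases of that subspace.

Put $\lambda_j:=\sigma_j^2$ and $\pi_{ij}:=\langle\dot\Pi v_j,u_i\rangle$, where the dot denotes the derivative in $\zeta$. We have $\partial_\zeta(\Pi^*\Pi)=\Pi^*\dot\Pi$ and $\partial_\zeta\partial_{\bar\zeta}(\Pi^*\Pi)=\dot\Pi^*\dot\Pi$. The Daleckii–Krein formula [Bha97, Section V.3] states that, in an eigenbasis, the derivative of a function of a Hermitian matrix is entrywise multiplication by first divided differences. Applying it to $\Phi'$ gives
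$$\tfrac14E''(t)=\sum_{i,j}\big(\Phi'(\lambda_j)+\lambda_i\Phi'[\lambda_i,\lambda_j]\big)|\pi_{ij}|^2=\sum_{i,j}\chi[\lambda_i,\lambda_j]\,|\pi_{ij}|^2.\tag{3.10}$$
The divided difference $\chi[\lambda_i,\lambda_j]$ vanishes unless $\min\{i,j\}\le N_t$. It also vanishes if both arguments are at least $5$, and therefore
$$0\le\chi[\lambda_i,\lambda_j]\lesssim(1+\lambda_i)^{-1}(1+\lambda_j)^{-1}.\tag{3.11}$$

*Step 3: The entries $\pi_{ij}$.* With $Z_t:=\dot\Gamma_t(\Gamma_t^*\Gamma_t)^{-1}\Gamma_t^*$, we have $\dot\Pi=Z_t\Pi-\Pi Z_{-t}^*$ and $V_t=(1-P_t)Z_t$. Differentiating $\Pi^2=\Pi$ shows $\Pi\dot\Pi\Pi=0$. Subtracting this from $\dot\Pi$ and using (3.6), we find
$$\dot\Pi=(1-\Pi)V_t\Pi-\Pi V_{-t}^*(1-\Pi).$$
Consequently,
$$\pi_{ij}=\sigma_j\langle V_tu_j,u_i-\sigma_iv_i\rangle-\sigma_i\langle V_{-t}^*(v_j-\sigma_ju_j),v_i\rangle.$$
By (3.11), all factors $\sigma_i,\sigma_j$ are absorbed when we insert this into (3.10). Four sums remain. Each adds the squared entries of $V_t$ or $V_{-t}^*$, with respect to two orthonormal systems, over the pairs with $\min\{i,j\}\le N_t$. Such a sum is at most $2H(\pm t)^2+4N_t\|V_{\pm t}''\|^2$. With Step 1, we get
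$$E''(t)\lesssim H(t)^2+H(-t)^2+r_*/T.$$

*Step 4: Integration.* Since $\Pi_0$ is an orthogonal projection, $E$ vanishes near $0$. Integrating twice and using Lemma 3.5 gives $E(T)\lesssim Tr_*$. The function $\Phi$ is nonnegative and nondecreasing, with $\Phi(\lambda)\ge\ln(\lambda/5)$. Hence $j\ln(\sigma_j(\Pi_T)^2/5)\le E(T)$, which proves the claim. ∎

**Corollary 3.7.** *Under Assumption 3.3, let $I',J'\subseteq Y$ be separated by a slab of width $1/4$ normal to a coordinate axis. Then*
$$\sigma_j(\mathbf G^{-1}|_{I'\times J'})\le3e^{-T/8}\|\mathbf G^{-1}\|\qquad\text{for all }j\ge Cr_*.$$

*Proof.* After permuting and reflecting coordinates, $x_1-y_1\ge1/4$ for all $x\in I'$ and $y\in J'$. Removing the exponential weights on this block gains a factor $e^{-T/4}$. Now combine (3.7) with Lemma 3.6. ∎

### 3.8. Putting everything together

*Proof of Theorem 2.6.* Multiplying $\varphi$ by a constant, we may assume $|\mu|_m=1$. Then $\|\mathbf S\|\le e^L$, $N\le e^L$ and $m\le L$. Set $T:=32L$. For $d=2$, the second assertion follows from the first, so we need the special case only for $d\ge3$.

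Let $I\times J$ be admissible and put $R:=\operatorname{dist}(I,J)/(2\sqrt d)\le1/2$. We split $I$ into $O(1)$ sets $I_0$, each within $|\cdot|_\infty$-distance $R/4$ of a point $x_0\in I$. Fix one of them and put
$$Y:=\{x\in X:|x-x_0|_\infty\le R\},\qquad Y^c:=X\setminus Y.$$
Note that $J\subseteq Y^c$.

*Step 1: Narrow and wide Gaussians.* With $s_0:=R^2/(4T)$, define
$$\varphi_{\rm nar}(x):=\int_{(0,s_0]}e^{-|x|^2/(4s)}d\mu(s)\le e^{-T|x|^2/R^2},\qquad\varphi_{\rm wide}:=\varphi-\varphi_{\rm nar}.\tag{3.12}$$
Split $\mathbf A=\mathbf A_{\rm nar}+\mathbf A_{\rm wide}$ accordingly.

Let $y\in X$, let $v\in\mathbb R^d$ with $|v|_\infty\le R$, and let $z\in\mathbb C$ with $|z|\le2$. The number $\sum_j(x_0+zv-y)_j^2$ has real part at least $-4dR^2$ and modulus at most $4d$. At the argument $x_0+zv-y$, the integrand in (2.1) is therefore bounded by $e^{4dT}$ for $s_0<s\le1$, and by $e^ds^{-m}$ for $s>1$.

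Set $p:=\lceil8dT\rceil\ge2m$. By Cauchy's estimates in $z$, the Taylor polynomial of $\varphi_{\rm wide}(\cdot-y)$ at $x_0$ of degree less than $p$ has error at most $2^{1-p}e^{4dT}\le e^{-T}$ on $Y$. Let $\mathcal P\subseteq\mathbb R^Y$ consist of the restrictions of all polynomials of degree less than $p$. Then $\dim\mathcal P\le p^d$, and
$$\operatorname{dist}\big((\mathbf A_{\rm wide}\mathbf c)|_Y,\mathcal P\big)\le Ne^{-T}\|\mathbf c\|\qquad(\mathbf c\in\mathbb R^X).\tag{3.13}$$

*Step 2: The local matrix.* Choose $s_*\le e^{-T}$ so small that $\mathbf G_*:=(e^{-|x-y|^2/(4R^2s_*)})_{x,y\in Y}$ has its spectrum in $[1/2,2]$. Define
$$\mathbf G:=\mathbf A_{\rm nar}|_{Y\times Y}+e^{-2L}\mathbf G_*,\qquad\text{so that}\qquad\|\mathbf G^{-1}\|\le2e^{2L}.$$
After the rescaling $x\mapsto(x-x_0)/R$, $s\mapsto s/R^2$, Assumption 3.3 holds. By (2.2), the special case applies if $\varphi=\varphi_{k,b}$ and $d\ge3$.

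A vector $\mathbf c\perp\mathcal P$, extended by zero, lies in $\mathbf C$. By (2.4) and (3.13), it satisfies
$$\langle\mathbf{Gc},\mathbf c\rangle\ge(e^{-L}-Ne^{-T})\|\mathbf c\|^2\ge\tfrac12e^{-L}\|\mathbf c\|^2.$$
The min-max principle gives
$$\sigma_{p^d+1}(\mathbf G^{-1})\le2e^L.\tag{3.14}$$

*Step 3: A representation of the block.* The definitions yield
$$\begin{aligned}\mathbf S|_{Y\times J}={}&e^{-2L}\mathbf G^{-1}\mathbf G_*\,\mathbf S|_{Y\times J}+\mathbf G^{-1}(\mathbf{AS}-\mathbf A_{\rm wide}\mathbf S)|_{Y\times J}\\&-\mathbf G^{-1}\mathbf A_{\rm nar}|_{Y\times Y^c}\,\mathbf S|_{Y^c\times J}.\end{aligned}$$
We restrict to the rows in $I_0$ and approximate the three terms.

By (3.14), the first term is within $4e^{-L}\|\mathbf S\|$ of a matrix of rank at most $p^d$.

The columns of $(\mathbf{AS})|_{Y\times J}$ lie in $\mathcal P$, because $Y\cap J=\emptyset$. By (3.13), the second term is thus within $2e^{3L-T}\|\mathbf S\|$ of a matrix of rank at most $p^d$.

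In the third term, we split the rows $x$ of $\mathbf A_{\rm nar}|_{Y\times Y^c}$. Those with $|x-x_0|_\infty<R/2$ have entries at most $e^{-T/4}$ by (3.12), and contribute at most $2e^{3L-T/4}\|\mathbf S\|$. The other rows form at most $2d$ sets, each separated from $I_0$ by a coordinate slab of width $R/4$. By Corollary 3.7 and $\|\mathbf A_{\rm nar}\|\le N$, their contribution is within $12d\,e^{3L-T/8}\|\mathbf S\|=12d\,e^{-L}\|\mathbf S\|$ of a matrix of rank $O(r_*)$.

*Step 4: Assembly.* Since $p^d\lesssim r_*$, each admissible block of $\mathbf S$ is within $Ce^{-L}\|\mathbf S\|$ of a matrix of rank $O(r_*)$. We keep the small blocks exactly. The norm of a matrix is at most the $\ell^2$-sum of its block norms, and there are at most $N^2$ blocks. So the total error is at most $CNe^{-L}\|\mathbf S\|$. Running the argument with a sufficiently large constant multiple of $L$ removes the factor $CN$. ∎

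*Proof of Corollary 2.7.* Apply Theorem 2.6 with $L=(r/C)^{1/(2d-2)}$ if this value is permitted, and take $\mathbf M=0$ otherwise. For every $r$, this gives
$$e_r\le e^{m+1}N\kappa\,\|\mathbf S\|\exp(-c\,r^{1/(2d-2)}).$$
For $s\le c\,h_{\min}^2$, the matrix $(e^{-|x-y|^2/(4s)})_{x,y\in X}$ has off-diagonal row sums at most $1/2$. Hence (2.2)–(2.4) imply
$$\|\mathbf S\|\le2/\mu\big((0,c\,h_{\min}^2]\big)\le(k/h_{\min})^{Ck}.$$
Moreover, $|\mu|_m\lesssim1$, $m\le k$, $N\lesssim h_{\min}^{-d}$ and $k/h_{\min}\ge\sqrt2$. This proves that (2) implies (1).

Conversely, take $X_n$ with $k^3\le n<2k^3$, the standard partition and $r=k^{2d-2}$. For large $k$, Theorem 2.5 applies and gives $e_r\ge e^{-Ck}$. Then (1) forces $k^{(2d-2)\beta}/(k\ln k)$ to stay bounded as $k\to\infty$, which is (2). ∎

*Proof of Corollary 2.8.* Suppose $k\le L\le n/k$. Take $r=\lfloor(\varepsilon kL)^{d-1}\rfloor$ with a small constant $\varepsilon>0$. Theorem 2.5 gives
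$$e_r\ge e^{-C(\sqrt\varepsilon+\varepsilon)L}\|\mathbf S\|>e^{-L}\|\mathbf S\|.$$
Hence $r(L)\gtrsim(kL)^{d-1}$.

In item 1, we have $\kappa\lesssim1+n^{d-2k}\Lambda\le C^k$. So $L\eqsim k$, and $L\le n/k$ for large $k$. The matching upper bound is the first assertion of Theorem 2.6. By (3.12) and (3.13), each block $\mathbf A|_{I_0\times J}$ is within $2Ne^{-T/4}|\mu|_0$ of a matrix of rank $O(L^d)$. Since $|\mu|_0\le\|\mathbf A\|$, the claim about $\mathbf A$ follows as in Step 4.

In item 2, we have $\kappa\le n^{Ck}$, so Theorem 2.6 applies. Its second assertion gives the matching upper bound, because $L\le k^{d-1}$ implies $L^d\le(kL)^{d-1}$. ∎

## 4. Examples and limitations

*Fixed order.* Fix $k\ge k_0$ and $b\in\{0,1\}$, and take $r\eqsim n^{d-1}$ with $n\to\infty$ in Theorem 2.5. This shows that the exponent in (1.1) cannot exceed $1/(d-1)$, even with $k$-dependent constants. At the exponent $1/(d-1)$, one must have $\sigma_{\exp}\lesssim1/k$.

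In the other direction, Theorem 2.6 improves $1/(d+1)$ to $1/d$ for every fixed $\varphi_{k,b}$. We do not claim that $1/d$ is optimal for fixed $k$. The theorem covers both explicit families of [AFM21], but not those fundamental solutions in their general class that fail to be Gaussian mixtures.

*Smooth kernels.* Let $\ell\ge h_{\min}$. The stability estimates in [Wen05, Chapter 12] give $\ln\kappa\lesssim(\ell/h_{\min})^2$ for the Gaussian $e^{-|x|^2/\ell^2}$, and $\ln\kappa\lesssim\ell/h_{\min}$ for the inverse multiquadric $(1+|x|^2/\ell^2)^{-1/2}$. Thus rank $O(\ln^{2d-2}(N/\varepsilon))$ gives relative accuracy $\varepsilon\in(0,1)$ if $\ell\lesssim h_{\min}\sqrt{\ln N}$ or $\ell\lesssim h_{\min}\ln N$, respectively.

For fixed $\ell$, the quantity $\ln\kappa$ can grow like a power of $N$, and Theorem 2.6 may then give no compression. We have not decided whether the restriction on $L$ in that theorem can be removed.

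## References

[AFM21] N. Angleitner, M. Faustmann, J. M. Melenk, *$\mathcal H$-inverses for RBF interpolation*, arXiv:2109.05763.

[BH03] M. Bebendorf, W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math. 95 (2003), 1–28.

[Bha97] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[BS73] C. A. Berger, B. I. Shaw, *Selfcommutators of multicyclic hyponormal operators are always trace class*, Bull. Amer. Math. Soc. 79 (1973), 1193–1199.

[CT73] J. M. Combes, L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973), 251–270.

[FFHP08] B. Fornberg, N. Flyer, S. Hovde, C. Piret, *Locality properties of radial basis function expansion coefficients for equispaced interpolation*, IMA J. Numer. Anal. 28 (2008), 121–142.

[GO26] C. J. Geoga, M. O'Neil, *Linear-cost polyharmonic spline interpolation of arbitrary degree*, arXiv:2608.11462.

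[Hac15] W. Hackbusch, *Hierarchical Matrices: Algorithms and Analysis*, Springer, 2015.

[HMP26] M. Hauck, C. Ma, D. Peterseim, *Local approximation of $A$-harmonic functions and the super-localization conjecture*, arXiv:2610.25230.

[HMSS22] H. Harbrecht, M. Multerer, O. Schenk, Ch. Schwab, *Multiresolution kernel matrix algebra*, arXiv:2211.11681.

[Jin26] K. Jin, *Local approximation widths for elliptic equations with measurable coefficients*, manuscript, 2026, as cited in [HMP26].

[LW00] P. Li, J. Wang, *Counting dimensions of $L$-harmonic functions*, Ann. of Math. 152 (2000), 645–658.

[Ma26] C. Ma, *A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs*, Found. Comput. Math. 26 (2026), 1699–1758.

[Mic86] C. A. Micchelli, *Interpolation of scattered data: distance matrices and conditionally positive definite functions*, Constr. Approx. 2 (1986), 11–22.

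[MN90] W. R. Madych, S. A. Nelson, *Polyharmonic cardinal splines*, J. Approx. Theory 60 (1990), 141–156.

[Sch38] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math. 39 (1938), 811–841.

[SSO21] F. Schäfer, T. J. Sullivan, H. Owhadi, *Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity*, Multiscale Model. Simul. 19 (2021), 688–730.

[Wen05] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
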